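\documentclass{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\mini}{minimize}

\title{Depth Creates No New Bad Local Minima\\ for Any Loss and Almost Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a differentiable convex loss, a deep linear network has the same local minimum values as a shallow model with a rank constraint. Which properties of the loss does this require? We prove that, for almost every target, it requires only Borel measurability. The loss may be non-convex and discontinuous, and the depth, widths and inputs are arbitrary. The theorem also covers any number of linear blocks added to generic base weights inside a nonlinear network. If there is no bottleneck, or if the loss is tame (for instance semialgebraic or analytic), the local minima themselves correspond, and not only their values. This stronger statement fails for some smooth loss in every architecture with a bottleneck. As an application, for almost every linear teacher, all local minima are global whenever the loss is a strictly increasing function of the singular values of the residual.
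\end{abstract}

\section{Introduction}

Deep networks are trained by local search on non-convex objectives. Such training is hard in the worst case \citep{blum}, so it is useful to know which parts of a model can be blamed for a bad local minimum. Deep linear networks isolate one part, the replacement of a matrix by a product of matrices. The same replacement occurs inside nonlinear models, for example in low-rank adaptation \citep{hu}.

With the square loss, all local minima of a linear network are global \citep{baldi,kawaguchi}, and the landscape is now understood in detail \citep{achour,lejay}. \citet{lu} explained this by a reduction: if the inputs and targets have full row rank, each local minimum of the deep problem has the value of a local minimum of a shallow, rank-constrained problem. They pointed out that the reduction would hold for any loss whose local minima can be perturbed to full rank. Later work established it for differentiable convex losses, first without bottlenecks \citep{laurent} and then in general \citep{zhang,trager}.

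Outside that class there are counterexamples. A convex loss with a kink can acquire bad local minima under factorization \citep{laurent,josz}. Smoothness without convexity is not enough either. Matrix multiplication is not open onto its range \citep{nouiehed}, and wherever a parameterization is not open, some smooth loss has a local minimum that the original problem lacks \citep[Theorem 2.3]{levin}. This suggests that the reduction is a special property of differentiable convex losses.

In this paper, we show that it holds for every Borel loss and every architecture, once a null set of targets is excluded. We also determine for which architectures the local minima themselves correspond. The main proof takes no derivative of the loss. It compares the problem at one target with the problems at nearby targets.

\section{Main Result}

Let $X\in\bbR^{d_0\times m}$ be the inputs, $Y\in\bbR^{d_H\times m}$ the targets, and $\ell$ a real-valued loss. With weights $W_i\in\bbR^{d_i\times d_{i-1}}$, the deep problem is
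\begin{equation}\label{eq:deep}
\mini_W\ \ \ell(W_H\cdots W_1X-Y).
\end{equation}
Write $\mu(W)=W_H\cdots W_1$ and $r=\min_{0\le i\le H}d_i\ge1$. The range of $\mu$ is the set of matrices of rank at most $r$, so the shallow counterpart is
\begin{equation}\label{eq:shallow}
\mini_R\ \ \ell(RX-Y)\quad\text{s.t.}\quad\rank(R)\le r.
\end{equation}
The network has a \emph{bottleneck} if $r<\min(d_0,d_H)$. Local minima are not required to be strict, and ``almost every'' refers to Lebesgue measure.

We work with a more general pair of problems. Take $K$ linear networks $W=(W^1,\dots,W^K)$, called \emph{blocks}, each with its own depth and widths. Let $r_k$ be the smallest width of block $k$, and put $\mu(W)=(\mu(W^1),\dots,\mu(W^K))$. Let $\theta\in\bbR^q$, $q\ge0$, collect any other trainable parameters. Let $\Lambda$ be a linear map from tuples $R=(R^1,\dots,R^K)$ to $\bbR^n$. For a loss $\ell:\bbR^q\times\bbR^n\to\bbR$ and a target $y\in\bbR^n$, consider
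\begin{align}
\mini_{\theta,W}\ \ &L_y(\theta,W)=\ell\big(\theta,\Lambda\mu(W)-y\big),\label{eq:D}\\
\mini_{\theta,R}\ \ &F_y(\theta,R)=\ell(\theta,\Lambda R-y)\quad\text{s.t.}\quad\rank(R^k)\le r_k\ \text{ for all }k.\label{eq:S}
\end{align}
Problems \eqref{eq:deep} and \eqref{eq:shallow} are the case $K=1$, $q=0$, $\Lambda R=RX$, $y=Y$. Another case is an arbitrary nonlinear network in which $K$ weight matrices have the form $A^k+\mu(W^k)$ with $A^k$ fixed, as in low-rank adaptation. There $\ell$ is the training loss as a function of the network's weights, $\Lambda$ is the identity, and $y=-(A^1,\dots,A^K)$. The data and labels are then arbitrary, and ``almost every $y$'' refers to the base weights.

We call $(\theta,W)$ \emph{saturated} if $\rank\mu(W^k)=r_k$ for every $k$. Our main theorem is the following.

\begin{thm}\label{thm:main}
\emph{(No new bad local minima for any loss)}
Let $\ell$ be Borel measurable. For almost every $y$, every neighborhood of every local minimum $(\bar\theta,\bar W)$ of problem \eqref{eq:D} contains a saturated local minimum $(\hat\theta,\hat W)$ with the same value, and $(\hat\theta,\mu(\hat W))$ is a local minimum of problem \eqref{eq:S}. The two problems then have the same set of local minimum values.
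\end{thm}

In particular, for almost every $y$, the deep problem has a non-global local minimum if and only if the shallow problem has one.

One may also ask whether $(\bar\theta,\mu(\bar W))$ itself is a local minimum of problem \eqref{eq:S}. Call $\ell$ \emph{tame} if its restrictions to bounded boxes are definable in some o-minimal expansion of the real field. Real analytic functions are tame. So are all functions composed from semialgebraic functions, $\exp$ and $\log$ \citep{driesmiller}. This includes the cross-entropy and the classification error of networks with ReLU, sigmoid or softmax layers.

\begin{thm}\label{thm:point}
\emph{(Pointwise correspondence)}
Assume that either \emph{(a)} $\ell$ is Borel measurable and no block has a bottleneck, or \emph{(b)} $\ell$ is tame. For almost every $y$, a point $(\theta,W)$ is a local minimum of problem \eqref{eq:D} if and only if $(\theta,\mu(W))$ is a local minimum of problem \eqref{eq:S}. In that case $(\theta,\mu(W))$ remains a local minimum after the constraints on all blocks with $\rank\mu(W^k)<r_k$ are removed.
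\end{thm}

Thus, with a tame loss and generic base weights, a local minimum of low-rank adaptation is also a local minimum of full fine-tuning of all the layers that leave some rank unused. The next theorem shows that (a) and (b) cannot both be dropped. Hence the passage to a nearby point in Theorem \ref{thm:main} is necessary.

\begin{thm}\label{thm:sharp}
\emph{(Pointwise correspondence can fail at every bottleneck)}
Let $r<\min(d_0,d_H)$, $X=I_{d_0}$ and $\eta>0$. There are a $C^\infty$ loss $\ell$ and weights $\bar W$ with the following property. If $Y$ has independent standard Gaussian entries, then with probability at least $1-\eta$, $\bar W$ is a local minimum of problem \eqref{eq:deep} and $\mu(\bar W)$ is not a local minimum of problem \eqref{eq:shallow}.
\end{thm}

To obtain global optimality from Theorem \ref{thm:main}, it remains to analyze a shallow problem. Let $\sigma(E)$ be the vector of singular values of $E$ in nonincreasing order. We call $\ell$ an \emph{increasing spectral loss} if $\ell(E)=\phi(\sigma(E))$, where $\phi$ is Borel and $\phi(a)<\phi(b)$ whenever $a\le b$ entrywise and $a\ne b$. Examples are $\sum_i\sigma_i^\alpha$ for any $\alpha>0$, $\sum_i\log(1+\sigma_i^2)$, and $\sum_ic_i\sigma_i$ for any positive $c_i$.

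\begin{thm}\label{thm:spec}
\emph{(No bad local minima for the shallow model with a spectral loss)}
Let $\ell$ be an increasing spectral loss and let $Y=R_0X$, where $X$ and $R_0\in\bbR^{d_H\times d_0}$ are arbitrary. Every local minimum of problem \eqref{eq:shallow} is global.
\end{thm}

\begin{thm}\label{thm:deepspec}
\emph{(No bad local minima for deep linear networks with a spectral loss)}
Let $\ell$ be an increasing spectral loss, and let $X$ and the widths be arbitrary. For almost every $R_0\in\bbR^{d_H\times d_0}$, every local minimum of problem \eqref{eq:deep} with $Y=R_0X$ is global.
\end{thm}

Every $Y$ has the form $R_0X$ when $X$ has full column rank. For the square loss this form is never a restriction, because replacing $Y$ by $YX^+X$ changes the objective by a constant. Here $(\cdot)^+$ is the Moore--Penrose inverse.

Theorem \ref{thm:main} extends the conclusion of Theorem 2.1 of \citet{lu} from the square loss to all Borel losses. The closest later results are those of \citet{zhang} and \citet{trager}. They hold for every target, but require a differentiable convex loss. For non-convex differentiable losses, \citet{yun} and \citet{trager} obtain stationarity of the product at rank-deficient local minima, which does not give local minimality. Our null set of targets cannot be avoided, and it cannot be replaced by the full row rank assumption of \citet{lu}: Section \ref{sec:last} gives a counterexample in which $X=Y=I_2$ and $\ell$ is a norm.

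The last part of Theorem \ref{thm:point} is a non-convex analogue of the principle that rank-deficient local minima of factorized convex problems are global \citep{burer,haeffele}. \citet{jang} and \citet{nguyenchi} also use generic perturbations to study low-rank adaptation, in their case to force rank deficiency for differentiable losses with weight decay. Theorem \ref{thm:spec} extends Theorem 2.2 of \citet{lu} and is a local form of the theorem of \citet{mirsky}. Related local results, for strictly convex unitarily invariant norms on unitary orbits, are due to \citet{massey}.

\section{Proof}

We prove the five theorems in the order stated. Unless indicated otherwise, $\|\cdot\|$ is the operator norm.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

We follow the outline of \citet{lu}: move to a saturated local minimum, and then use that $\mu$ is open there. The new part is the first step. We begin with two lemmas on a single block, which do not involve the loss. The first says that any network can locally imitate a product of three factors whose outer factors have full rank. Like the arguments of \citet{laurent} and \citet{zhang}, it uses changes of the weights that leave their product fixed.

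\begin{lem}\label{lem:three}
Let $U$ be an open neighborhood of $W=(W_1,\dots,W_H)$, let $R=\mu(W)$ have rank $s$, and put $D_t=\diag(I_s,tI_{r-s})$. There are $P\in\bbR^{d_H\times r}$ and $Q\in\bbR^{r\times d_0}$ of rank $r$, and $\epsilon>0$, such that $R=PD_0Q$ and
\[
P'D_tQ'\in\mu(U)\qquad\text{whenever }|t|,\ \|P'-P\|,\ \|Q'-Q\|<\epsilon .
\]
\end{lem}

{\bf Proof:} Let $U'$ be a bounded open box containing $W$ whose closure lies in $U$. A left factor can be absorbed into the last layer, and a right factor into the first. By compactness of the closure of $U'$,
\begin{equation}\label{eq:absorb}
G\,\mu(U')\,G'\subseteq\mu(U)\qquad\text{for all $G,G'$ sufficiently close to the identity.}
\end{equation}
If $P$ and $Q$ have rank $r$, then $P'=(I+(P'-P)P^+)P$ and $Q'=Q(I+Q^+(Q'-Q))$. It is therefore enough to prove the lemma with $P'=P$ and $Q'=Q$ for every neighborhood, since we can then apply that statement to $U'$. We do so by induction on $H$.

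For $H=1$, complete a rank factorization of $R$ to matrices $P,Q$ of rank $r$ with $R=PD_0Q$. Then $PD_tQ\in U$ for small $|t|$.

Let $H\ge2$, and write $U'=U_-\times U_H$, where $U_H$ is the factor for $W_H$. The induction hypothesis for the first $H-1$ layers gives $\tilde P,\tilde Q$ of rank $\tilde r=\min_{i<H}d_i$ and $\tilde D_t=\diag(I_{\tilde s},tI_{\tilde r-\tilde s})$ such that
\[
W_{H-1}\cdots W_1=\tilde P\tilde D_0\tilde Q,\qquad \tilde P\tilde D_t\tilde Q\in\mu(U_-)\ \text{ for small }|t|.
\]
Put $M=W_H\tilde P\tilde D_0$ and $N_0=W_H\tilde P(I-\tilde D_0)$. Then $R=M\tilde Q$, so $\rank(M)=s$. Let $\hat D_t=\diag(tI_{\tilde s},I_{\tilde r-\tilde s})$, so that $\hat D_t\tilde D_t=tI$. For any $N\in\bbR^{d_H\times\tilde r}$,
\[
\big(W_H+(N-N_0)\hat D_t\tilde P^+\big)\,\tilde P\tilde D_t\tilde Q=(M+tN)\tilde Q .
\]
Since $\|\hat D_t\|\le1$ for $|t|\le1$, there is $\delta>0$ such that
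\begin{equation}\label{eq:line}
(M+tN)\tilde Q\in\mu(U')\qquad\text{whenever }|t|<\delta\text{ and }\|N-N_0\|<\delta .
\end{equation}

Let $N^\circ=(I-MM^+)N(I-M^+M)$. The two projections here have ranks $d_H-s$ and $\tilde r-s$. Hence $\rank(N^\circ)=\min(d_H,\tilde r)-s=r-s$ for a dense set of $N$. Fix such an $N$ with $\|N-N_0\|<\delta$. With $A=NM^+$ and $B=M^+N(I-M^+M)$, we have $N=AM+MB+N^\circ$. Consequently,
\[
(I+tA)(M+tN^\circ)(I+tB)=M+tN(t),
\]
where $N(t)$ is a polynomial in $t$ with $N(0)=N$. As $\tilde Q\tilde Q^+=I$, for small $|t|$ this gives
\[
(M+tN^\circ)\tilde Q=(I+tA)^{-1}\,\Big[(M+tN(t))\tilde Q\Big]\,\Big(I+\tilde Q^+\big((I+tB)^{-1}-I\big)\tilde Q\Big).
\]
By \eqref{eq:line} and \eqref{eq:absorb}, this matrix lies in $\mu(U)$ for small $|t|$.

Finally, take rank factorizations $M=P_1V_1$ and $N^\circ=P_2V_2$. The column spaces of $M$ and $N^\circ$ are orthogonal, and so are their row spaces. Thus
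\[
P=\begin{pmatrix}P_1&P_2\end{pmatrix},\qquad Q=\begin{pmatrix}V_1\\V_2\end{pmatrix}\tilde Q
\]
have rank $r$, and $PD_tQ=(M+tN^\circ)\tilde Q$. This completes the induction. \qed

In the setting of Lemma \ref{lem:three}, call a matrix $\Delta$ \emph{admissible} if $R+t\Delta$ has rank $r$ and lies in $\mu(U)$ for all sufficiently small $t\ne0$, of either sign. Part (c) of the next lemma is Theorem 3.1 of \citet{lu}.

\begin{lem}\label{lem:adm}
\emph{(a)} There is an admissible matrix with rational entries.
\emph{(b)} If $s<r$, the admissible matrices span $\bbR^{d_H\times d_0}$.
\emph{(c)} If $s=r$, then $\mu(U)$ contains every matrix of rank at most $r$ that is sufficiently close to $R$.
\end{lem}

{\bf Proof:} Suppose $s<r$. In Lemma \ref{lem:three}, perturb only the last $r-s$ columns of $P$ and the last $r-s$ rows of $Q$, and call the results $P_2'$ and $Q_2'$. Then $P'D_tQ'=R+tP_2'Q_2'$. For small perturbations this matrix has rank $r$ whenever $t\neq0$. So $P_2'Q_2'$ is admissible for all $(P_2',Q_2')$ in a nonempty open set, which contains a rational pair. If a linear functional vanishes on all these products, then by bilinearity it vanishes on $P_2'Q_2'$ for every pair. It then vanishes on all rank-one matrices, and so it is zero. This proves (a) and (b) for $s<r$.

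Suppose $s=r$. Then $\Delta=0$ is admissible, and $R=PQ$. Let $R'\to R$ with $\rank(R')\le r$. The matrix $P'=R'Q^+$ tends to $P$, so it eventually has rank $r$ and the same column space as $R'$. Then $R'=P'Q'$ with $Q'=(P')^+R'\to Q$, and Lemma \ref{lem:three} gives (c). \qed

We return to problem \eqref{eq:D}. Replacing $\ell$ by $\ell/(1+|\ell|)$ preserves measurability, tameness and the order of values, so we assume that $\ell$ is bounded. Write $w=(\theta,W)$ and $\Phi(w)=(\theta,\mu(W))$, so that $L_y=F_y\circ\Phi$. We regard $F_y$ as defined for all tuples $R$. For every tuple $\Delta$,
\begin{equation}\label{eq:shift}
F_{y+\Lambda\Delta}(\theta,R+\Delta)=F_y(\theta,R).
\end{equation}
Let $\mathcal U$ be the countable family of nonempty bounded open boxes with rational vertices in the space of $w$. A box is a product, so Lemma \ref{lem:adm} applies to each block separately. For $U\in\mathcal U$, let $U^*$ be the open set of saturated points in $U$. For $u\in\bbR^n$, define
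\[
g_U(y)=\inf_{w\in U}L_y(w),\qquad
T_U(u)=\big\{y:\ L_{y+u}(w)=g_U(y)\text{ for some }w\in U^*\big\}.
\]
In particular, $y\in T_U(0)$ means that a saturated point minimizes $L_y$ over $U$.

We use two classical facts. First, projections of Borel sets are Lebesgue measurable \citep[Theorem 21.10]{kechris}. Second, by Steinhaus's theorem, a measurable set $S\subseteq\bbR^n$ of positive measure meets $S+u$ for all sufficiently small $u$.

\begin{lem}\label{lem:null}
For $U\in\mathcal U$, the function $g_U$ is Lebesgue measurable. For every $v\in\bbR^n$ and integer $j_0\ge1$, the following set has measure zero:
\[
S(U,v,j_0)=\Big(\bigcap_{j\ge j_0}\big(T_U(v/j)\cap T_U(-v/j)\big)\Big)\setminus T_U(0).
\]
\end{lem}

{\bf Proof:} The set $\{g_U<c\}$ is the projection of the Borel set $\{(y,w):w\in U,\ L_y(w)<c\}$. Hence $g_U$ is measurable, and it agrees outside a null set with a Borel function $\tilde g$. Outside that null set, $T_U(u)$ agrees with the projection of the Borel set $\{(y,w):w\in U^*,\ L_{y+u}(w)=\tilde g(y)\}$. So $S=S(U,v,j_0)$ is measurable.

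If $S$ has positive measure, then for some $j\ge j_0$ it contains points $y$ and $y'=y+v/j$. Since $y\in T_U(v/j)$, the function $L_{y'}$ takes the value $g_U(y)$ at a point of $U^*$. Since $y'\notin T_U(0)$, that point does not minimize $L_{y'}$ over $U$. Hence $g_U(y')<g_U(y)$. On the other hand, $y'\in T_U(-v/j)$ says that $L_y$ takes the value $g_U(y')$ in $U$. Hence $g_U(y)\le g_U(y')$, a contradiction. \qed

{\bf Proof of Theorem \ref{thm:main}:} Exclude the sets $S(U,\Lambda\Delta,j_0)$ for all $U\in\mathcal U$, all rational tuples $\Delta$ and all $j_0$. By Lemma \ref{lem:null}, this removes a null set. Let $y$ be any remaining target, and let $\bar w$ be a local minimum of $L_y$, with $\Phi(\bar w)=(\bar\theta,\bar R)$. Take an arbitrarily small $U\in\mathcal U$ that contains $\bar w$ and satisfies $L_y(\bar w)=g_U(y)$.

By Lemma \ref{lem:adm}(a), there is a rational tuple $\Delta$ such that
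\begin{equation}\label{eq:wt}
\text{for all small $t\ne0$, some $w_t\in U^*$ satisfies }\Phi(w_t)=(\bar\theta,\bar R+t\Delta).
\end{equation}
Put $v=\Lambda\Delta$. By \eqref{eq:shift}, $L_{y+tv}(w_t)=L_y(\bar w)=g_U(y)$. Thus $y\in T_U(\pm v/j)$ for all large $j$. As $y$ was not excluded, $y\in T_U(0)$, so some $\hat w\in U^*$ minimizes $L_y$ over $U$. It is a saturated local minimum with the same value as $\bar w$. By Lemma \ref{lem:adm}(c), $\Phi(U)$ contains all feasible points of problem \eqref{eq:S} near $\Phi(\hat w)$. Therefore $\Phi(\hat w)$ is a local minimum of that problem.

Conversely, $\Phi$ is continuous and maps onto the feasible set of problem \eqref{eq:S}. So every local minimum of that problem has preimages, and all of them are local minima of $L_y$ with the same value. \qed

\subsection{Proof of Theorem \ref{thm:point}}

We keep the notation of Section \ref{sec:main}, whose last paragraph proves the ``if'' direction. For the other direction we study $g_U$ near $y$. In case (a), a failure makes $y$ a strict local maximum of $g_U$ along a line. In case (b), $g_U$ is locally constant in the directions of the rank-deficient blocks.

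{\bf Case (a).} All rank constraints are vacuous here. For $U\in\mathcal U$, $j_0\ge1$, and $v=\Lambda\Delta$ with $\Delta$ rational, consider the measurable set
\[
\{y:\ g_U(y+v/j)<g_U(y)\text{ and }g_U(y-v/j)<g_U(y)\text{ for all }j\ge j_0\}.
\]
It cannot contain both $y$ and $y+v/j$ with $j\ge j_0$, so it is null by Steinhaus's theorem. Let $y$ lie outside all these countably many sets.

Let $\bar w$ be a local minimum of $L_y$, and choose $U$ and $\Delta$ as in \eqref{eq:wt}. Suppose that $(\bar\theta,\bar R)$ is not a local minimum of $F_y$. Then there are $(\theta_i,R_i)\to(\bar\theta,\bar R)$ with $F_y(\theta_i,R_i)<g_U(y)$. Fix a small $t\ne0$. Since there is no bottleneck, Lemma \ref{lem:adm}(c) at $w_t$ shows that $\Phi(U)$ contains a full neighborhood of $(\bar\theta,\bar R+t\Delta)$. It thus contains $(\theta_i,R_i+t\Delta)$ for large $i$, and \eqref{eq:shift} gives
\[
g_U(y+t\Lambda\Delta)\le F_{y+t\Lambda\Delta}(\theta_i,R_i+t\Delta)=F_y(\theta_i,R_i)<g_U(y).
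\]
This holds for all small $t\ne0$, contrary to the choice of $y$.

{\bf Case (b).} Let $S_{U,k}$ be the set of $y$ for which $L_y$ attains its infimum over $U$ at some point with $\rank\mu(W^k)<r_k$. Within any bounded box of targets, $g_U$ and $S_{U,1},\dots,S_{U,K}$ are definable. By $C^1$ cell decomposition \citep[Chapter 7]{dries}, that box has a finite partition into cells such that $g_U$ is $C^1$ on each cell, and each cell is contained in or disjoint from each $S_{U,k}$. Cells that are not open have measure zero. Hence almost every $y$ has the following property: for every $U\in\mathcal U$, there is an open ball $B$ centered at $y$ on which $g_U$ is $C^1$, and which is contained in or disjoint from each $S_{U,k}$.

Fix such a $y$. Let $\bar w=(\bar\theta,\bar W)$ minimize $L_y$ over some $U\in\mathcal U$. Put $\bar R=\mu(\bar W)$ and $J=\{k:\rank(\bar R^k)<r_k\}$. Then $B\subseteq S_{U,k}$ for every $k\in J$.

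Take $k\in J$ and $y'\in B$, and choose a minimizer of $L_{y'}$ over $U$ whose block $k$ is rank-deficient. Let $\Delta$ be admissible for that block and zero in the other blocks. By \eqref{eq:shift}, $g_U(y'+t\Lambda\Delta)\le g_U(y')$ for small $t$ of both signs. So $\langle\nabla g_U(y'),\Lambda\Delta\rangle=0$. By Lemma \ref{lem:adm}(b) and linearity, this equality holds for every tuple $\Delta$ supported on $J$ and every $y'\in B$. Therefore
\begin{equation}\label{eq:const}
g_U(y-\Lambda\Delta)=g_U(y)\qquad\text{for all small $\Delta$ supported on $J$.}
\end{equation}

Now let $(\theta,R)$ be close to $(\bar\theta,\bar R)$, with $\rank(R^k)\le r_k$ required only for $k\notin J$. Put $\Delta^k=R^k-\bar R^k$ for $k\in J$, and $\Delta^k=0$ otherwise. Keeping $\bar W^k$ for $k\in J$ and using Lemma \ref{lem:adm}(c) for $k\notin J$, we see that $(\theta,R-\Delta)\in\Phi(U)$. By \eqref{eq:shift} and \eqref{eq:const},
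\[
F_y(\theta,R)=F_{y-\Lambda\Delta}(\theta,R-\Delta)\ge g_U(y-\Lambda\Delta)=g_U(y)=F_y(\bar\theta,\bar R).
\]
This proves both assertions. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Near suitable weights with product zero, the network reaches only a part of the cone of low-rank matrices. We construct an open set that most translates of this part avoid, although almost every translate of the whole cone meets it arbitrarily close to the vertex. The loss will be negative on that set and zero elsewhere. We rely on the following result.

\begin{lem}\label{lem:tal}
\emph{\citep{talagrand}} For every nonnegative upper semicontinuous real function $\psi$ on the set of lines through the origin of $\bbR^2$, there is a compact set $\Gamma\subset\bbR^2$ whose orthogonal projection onto each line $\omega$ has Lebesgue measure $\psi(\omega)$.
\end{lem}

Take $\psi$ to be the indicator of the closed set of lines spanned by vectors $(\nu_1,\nu_2)$ with $|\nu_2|\ge2|\nu_1|$. Let $\mathbb M=\bbR^{(r+1)\times(r+1)}$. We view $\Gamma$ as a subset of $\mathbb M$ by placing $(\gamma_1,\gamma_2)\in\Gamma$ in the top two entries of the first column, with zeros elsewhere. Define the closed cones
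\[
\mathcal D=\{Z\in\mathbb M:\det Z=0\},\qquad
\mathcal C=\{Z\in\mathbb M:\ \nu^TZ=0\text{ for some unit vector $\nu$ with }|\nu_2|\le|\nu_1|\}.
\]
Let $\mathcal D_\rho$ and $\mathcal C_\rho$ be their subsets of norm at most $\rho$.

\emph{Step 1: $\Gamma+\mathcal C$ is null, and $\Gamma+\mathcal D$ is not.} Both sets are closed. Write $Z=(a\ \ B)$, where $a$ is the first column. Almost every $B$ has rank $r$ and a unit left null vector $\nu$, unique up to sign, with $(\nu_1,\nu_2)\ne0$. For such $B$,
\[
Z\in\Gamma+\mathcal D\iff\nu^Ta\in\{\nu_1\gamma_1+\nu_2\gamma_2:\gamma\in\Gamma\}.
\]
Membership in $\Gamma+\mathcal C$ requires in addition that $|\nu_2|\le|\nu_1|$, and then the set on the right is null. That set has positive measure when $|\nu_2|>2|\nu_1|$, which holds for a nonempty open set of $B$. Fubini's theorem gives both claims.

\emph{Step 2: the open set.} Choose $\rho$ such that $\Gamma+\mathcal D_\rho$ has positive measure. Let $\Gamma_1,\Gamma_2,\dots$ enumerate the sets $\Gamma/j+Z$, where $j\ge1$ is an integer and $Z\in\mathbb M$ is rational. For each $j$, the measurable set $\bigcup_i(\Gamma_i+\mathcal D_{\rho/j})$ contains $(\Gamma+\mathcal D_\rho)/j$ and is invariant under rational translations. By the Lebesgue density theorem, its complement is null.

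Each $\Gamma_i+\mathcal C_1$ is compact and, by Step 1, null. Hence $\Gamma_i$ has an open neighborhood $O_i$ such that $O_i+\mathcal C_1$ has measure at most $2^{-i}\eta$. Put $O=\bigcup_iO_i$. All $Z\in\mathbb M$ outside a set of measure at most $\eta$ then satisfy
\begin{equation}\label{eq:good}
Z\notin O+\mathcal C_1,\qquad Z\in O+\mathcal D_{\rho/j}\ \text{ for every }j\ge1.
\end{equation}

\emph{Step 3: the loss and the weights.} Let $h$ be a $C^\infty$ function on $\mathbb M$ that is positive on $O$ and zero elsewhere. Let $\pi$ extract the top left $(r+1)\times(r+1)$ submatrix, and put $\ell(E)=-h(-\pi E)$. Then $\ell(R-Y)=-h(\pi Y-\pi R)$. The density of $\pi Y$ is at most $1$, so $Z=\pi Y$ satisfies \eqref{eq:good} with probability at least $1-\eta$. Assume that it does.

Choose $p$ with $d_p=r$, so that $0<p<H$. Set $\bar W_i=0$ for $i\le p$. Since all widths are at least $r$, we can choose the other layers so that $\bar W_H\cdots\bar W_{p+1}$ has the columns $e_2,\dots,e_{r+1}$. For $W$ near $\bar W$, the first $r+1$ rows of $W_H\cdots W_{p+1}$ form a matrix with a unit left null vector near $e_1$, and $\mu(W)$ is small. Thus $\pi\mu(W)\in\mathcal C_1$. By the first part of \eqref{eq:good}, the deep objective vanishes near $\bar W$, so $\bar W$ is a local minimum.

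By the second part, there are $Z_j\in\mathcal D_{\rho/j}$ with $\pi Y-Z_j\in O$. Padding $Z_j$ with zeros gives matrices $R_j\to0$ of rank at most $r$ with $\ell(R_j-Y)<0=\ell(-Y)$. So $\mu(\bar W)=0$ is not a local minimum of problem \eqref{eq:shallow}. \qed

\subsection{Proof of Theorem \ref{thm:spec}}

If $\sigma(E')\le\sigma(E)$ and $\|E'\|_F<\|E\|_F$, then $\ell(E')<\ell(E)$. We use three perturbations, none of which increases any singular value of the residual. Let $R$ be a local minimum, and let $\Pi$ be an orthogonal projection of rank $r$ on $\bbR^{d_H}$ with $\Pi R=R$.

\emph{Step 1: $RX=\Pi Y$.} The matrix $R_t=(1-t)R+t\Pi R_0$ is feasible. With $Z=RX-\Pi Y$, its residual is $E_t=(1-t)Z-(I-\Pi)Y$. Since $\Pi Z=Z$,
\[
E_t^TE_t=(1-t)^2Z^TZ+Y^T(I-\Pi)Y.
\]
For $0<t<1$, we get $E_t^TE_t\preceq E_0^TE_0$, and hence $\sigma(E_t)\le\sigma(E_0)$. The Frobenius norm strictly decreases unless $Z=0$. So $Z=0$. If $r=d_H$, the residual is zero and we are done, so assume $r<d_H$.

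For any orthogonal projection $\Pi'$ of rank $r$, the matrix $R'=\Pi'(R+(I-\Pi)R_0)$ is feasible and satisfies $R'X=\Pi'Y$. It tends to $R$ as $\Pi'\to\Pi$. Put $C=YY^T$. For a subspace $\mathcal V'$ with orthonormal basis $V'$, let $\lambda(\mathcal V')$ be the ordered eigenvalues of $V'^TCV'$. The nonzero entries of $\lambda(\ker\Pi')$ are the squares of the nonzero singular values of $R'X-Y$. With $\mathcal V=\ker\Pi$, local minimality therefore gives:
\begin{equation}\label{eq:ritz}
\text{no subspace $\mathcal V'$ sufficiently near $\mathcal V$ has }\lambda(\mathcal V')\le\lambda(\mathcal V)\text{ and }\lambda(\mathcal V')\ne\lambda(\mathcal V).
\end{equation}

\emph{Step 2: $\mathcal V$ is invariant under $C$.} We use the classical monotonicity of subspace iteration. Let $t>0$ with $t\|C\|<1$, and put $\mathcal V_t=(I-tC)\mathcal V$. Work in an orthonormal eigenbasis of $C$ with eigenvalues $c_i$, and let $b_i=(1-tc_i)^2$. For every vector $x$,
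\[
\Big(\sum_ic_ix_i^2\Big)\Big(\sum_ib_ix_i^2\Big)-\Big(\sum_ic_ib_ix_i^2\Big)\Big(\sum_ix_i^2\Big)=\sum_{i<j}x_i^2x_j^2(c_i-c_j)(b_j-b_i)\ge0 .
\]
So the invertible map $I-tC$ does not increase the Rayleigh quotient of any vector. By the Courant--Fischer theorem, $\lambda(\mathcal V_t)\le\lambda(\mathcal V)$. If $V$ is an orthonormal basis of $\mathcal V$, the sum of the entries of $\lambda(\mathcal V_t)$ is
\[
\tr\Big[\big(V^T(I-tC)^2V\big)^{-1}V^TC(I-tC)^2V\Big]=\tr(V^TCV)-2t\|\Pi CV\|_F^2+O(t^2).
\]
By \eqref{eq:ritz}, $\Pi CV=0$, as claimed.

\emph{Step 3: $\mathcal V$ carries the smallest eigenvalues.} By Step 2, $\mathcal V$ and $\mathcal V^\perp$ have orthonormal bases of eigenvectors of $C$. Suppose that a basis vector $v\in\mathcal V$ has a larger eigenvalue than a basis vector $u\in\mathcal V^\perp$. As in \citet{baldi} and \citet{lu}, replace $v$ by $v\cos\beta+u\sin\beta$ for small $\beta>0$. The matrix $V^TCV$ stays diagonal, one entry strictly decreases, and the others are unchanged. This contradicts \eqref{eq:ritz}.

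Hence $\sigma_i(RX-Y)=\sigma_{i+r}(Y)$ for all $i$, where singular values with too large an index are zero. By Weyl's inequality, $\sigma_i(R'X-Y)\ge\sigma_{i+r}(Y)$ for every $R'$ of rank at most $r$. So $R$ is a global minimum. \qed

\subsection{Proof of Theorem \ref{thm:deepspec}}\label{sec:last}

Apply Theorem \ref{thm:main} with one block, $\Lambda$ the identity, target $y=R_0$, and the Borel loss $Z\mapsto\ell(ZX)$. For almost every $R_0$, each local minimum value of problem \eqref{eq:deep} is a local minimum value of problem \eqref{eq:shallow}. By Theorem \ref{thm:spec}, it is the global minimum value, which the two problems share. \qed

{\bf The exceptional set is necessary.} Take widths $(2,1,1,2)$, $X=Y=I_2$, and the norm $\ell=2\sigma_1+\sigma_2$. By Theorem \ref{thm:spec}, the only local minimum value of the shallow problem is $2$. Let $(\bar W_3,\bar W_2,\bar W_1)=(e_1,0,e_2^T)$, where the loss is $3$. Nearby weights $(u,t,v^T)$ satisfy $3|u^Tv|\le\|u\|\|v\|$. For $E=I-tuv^T$,
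\[
\ell(E)=(\sigma_1+\sigma_2)+\sigma_1\ \ge\ \tr E+\lambda_{\max}\Big(\frac{E+E^T}{2}\Big)=3+\frac{|t|\,\|u\|\|v\|-3t\,u^Tv}{2}\ \ge\ 3 .
\]
So $\bar W$ is a local minimum with value $3$. Hence ``almost every'' cannot be replaced by ``every full-rank'' in Theorem \ref{thm:main} or Theorem \ref{thm:deepspec}.

\section{Conclusion}

For any Borel loss and almost every target, writing a matrix as a product of matrices affects the local minimum values only through the rank constraint that it imposes. Any bad local minimum value is then already present in the rank-constrained problem, whether the product stands alone or is added to generic weights in a nonlinear network. For almost every target, the local minima themselves correspond for tame losses in all architectures, and for all Borel losses exactly when there is no bottleneck.

Consequently, any theorem that excludes bad local minima for a rank-constrained problem carries over to every deep parameterization at almost every target, as Theorem \ref{thm:deepspec} illustrates. The argument needs the objective to depend on each block only through its product, so it does not cover weight decay on the individual factors. It also gives no information on saddle points or on training time.

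\begin{thebibliography}{99}

\bibitem[Achour et al.(2024)]{achour}
Achour, E.~M., Malgouyres, F., and Gerchinovitz, S. (2024). The loss landscape of deep linear neural networks: a second-order analysis. \emph{Journal of Machine Learning Research}, 25.

\bibitem[Baldi and Hornik(1989)]{baldi}
Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks}, 2:53--58.

\bibitem[Blum and Rivest(1992)]{blum}
Blum, A. and Rivest, R. (1992). Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 5:117--127.

\bibitem[Burer and Monteiro(2005)]{burer}
Burer, S. and Monteiro, R. (2005). Local minima and convergence in low-rank semidefinite programming. \emph{Mathematical Programming}, 103:427--444.

\bibitem[Haeffele and Vidal(2015)]{haeffele}
Haeffele, B. and Vidal, R. (2015). Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540.

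\bibitem[Hu et al.(2022)]{hu}
Hu, E. et al. (2022). LoRA: low-rank adaptation of large language models. In \emph{ICLR}.

\bibitem[Jang et al.(2024)]{jang}
Jang, U., Lee, J.~D., and Ryu, E.~K. (2024). LoRA training in the NTK regime has no spurious local minima. In \emph{ICML}.

\bibitem[Josz and Lai(2022)]{josz}
Josz, C. and Lai, L. (2022). Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848.

\bibitem[Kawaguchi(2016)]{kawaguchi}
Kawaguchi, K. (2016). Deep learning without poor local minima. In \emph{NIPS}.

\bibitem[Kechris(1995)]{kechris}
Kechris, A. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Laurent and von Brecht(2018)]{laurent}
Laurent, T. and von Brecht, J. (2018). Deep linear networks with arbitrary loss: all local minima are global. In \emph{ICML}.

\bibitem[Lejay et al.(2026)]{lejay}
Lejay, A., Lenotre, L., and Toubra, S. (2026). The thalweg and the loss landscape of deep linear networks without Hessians. arXiv:2611.26671.

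\bibitem[Levin et al.(2025)]{levin}
Levin, E., Kileel, J., and Boumal, N. (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. \emph{Mathematical Programming}, 209. arXiv:2207.03512.

\bibitem[Lu and Kawaguchi(2017)]{lu}
Lu, H. and Kawaguchi, K. (2017). Depth creates no bad local minima. arXiv:1702.08580.

\bibitem[Massey et al.(2018)]{massey}
Massey, P., Rios, N., and Stojanoff, D. (2018). Local Lidskii's theorems for unitarily invariant norms. arXiv:1806.11436.

\bibitem[Mirsky(1960)]{mirsky}
Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quarterly Journal of Mathematics}, 11:50--59.

\bibitem[Nguyen-Chi et al.(2026)]{nguyenchi}
Nguyen-Chi, L., Nguyen, Q., Nguyen-Cung, T., and Nguyen, B.~T. (2026). How finite-rank bottlenecks shape the low-rank adaptation landscape. arXiv:2610.23343.

\bibitem[Nouiehed and Razaviyayn(2018)]{nouiehed}
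Nouiehed, M. and Razaviyayn, M. (2018). Learning deep models: critical points and local openness. arXiv:1803.02968.

\bibitem[Talagrand(1980)]{talagrand}
Talagrand, M. (1980). Sur la mesure de la projection d'un compact et certaines familles de cercles. \emph{Bulletin des Sciences Math\'ematiques}, 104:225--231.

\bibitem[Trager et al.(2020)]{trager}
Trager, M., Kohn, K., and Bruna, J. (2020). Pure and spurious critical points: a geometric study of linear networks. In \emph{ICLR}.

\bibitem[van den Dries(1998)]{dries}
van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[van den Dries and Miller(1996)]{driesmiller}
van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Mathematical Journal}, 84:497--540.

\bibitem[Yun et al.(2019)]{yun}
Yun, C., Sra, S., and Jadbabaie, A. (2019). Small nonlinearities in activation functions create bad local minima in neural networks. In \emph{ICLR}.

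\bibitem[Zhang(2019)]{zhang}
Zhang, L. (2019). Depth creates no more spurious local minima. arXiv:1901.09827.

\end{thebibliography}

\end{document}
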